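# ON THE SANDWICHING OF PARTIAL SUM PROCESSES BETWEEN WIENER PROCESSES

Claude

*Autonomous unpublished manuscript*

Partial sums of independent, identically distributed real random variables with mean zero and finite positive variance can be placed, from a random time on, between two Wiener processes run on one nonrandom clock. For arbitrary nondegenerate summands an integral test, weaker than finiteness of the variance, is shown to be necessary and sufficient for a Gaussian sandwich to exist. The same test decides whether boundary crossing probabilities after time $n$ become Gaussian uniformly over all boundaries. For finite variance, exact conditions are found under which the clock can be taken linear.

*Key words and phrases.* Strong invariance principle, stochastic domination, upper class, boundary crossing, empirical process.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent, identically distributed, nondegenerate real random variables. Put $S_k=X_1+\dots+X_k$ and $S(t)=S_{[t]}$, and let $W$ be a standard Wiener process. For $x>0$ define

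$$H(x)=E\min(X^2,x^2),\qquad \lambda(x)=x^2P(|X|>x)/H(x).\tag{1.1}$$

Then $0\le\lambda\le1$. By Lévy's criterion, $X$ is attracted to the normal law exactly when $\lambda(x)\to0$. Its variance is finite exactly when $\int_1^\infty x^{-1}\lambda(x)\,dx<\infty$. If $\lambda(x)\to0$ and $EX=0$, the natural variance of $S(t)$ for large $t$ is the positive root $B(t)$ of

$$B=tH(B^{1/2}).\tag{1.2}$$

Chibisov [2] and O'Reilly [15] studied weak convergence in the metrics $\sup|x-y|/q$. For weights monotone near the endpoints, O'Reilly found one criterion for the empirical, inverse empirical and partial sum processes: every multiple $\varepsilon q$ must be an upper class function of the limit. For partial sums he gave the proof under a third moment and stated that a second suffices; see [4] for later work. Robbins and Siegmund [16] proved convergence of crossing probabilities on an infinite time interval for rescalings of a fixed regular boundary.

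Behind these results lies a wider question. For which $X$ does $S$ behave like a Gaussian process with respect to *every* boundary, or indeed every event that is monotone in the path?

Strong approximation does not settle this, even for finite variance. Strassen's error [18] is $o((t\log\log t)^{1/2})$, and Major [12] reduced it to $o(t^{1/2})$ by changing the clock. Boundaries in the iterated logarithm range call for $o((t/\log\log t)^{1/2})$, which is unattainable in general. The fine results have therefore needed separate proofs. Examples are Feller's integral test [7], whose proof was completed by Einmahl [6], and the Darling–Erdős theorem of [6]. Closest to the present work is the invariance principle of Einmahl [6] and Dierickx and Einmahl [5], which gives a sufficiently small error at those times when $|S(t)|$ is of order $(t\log\log t)^{1/2}$. For approximation with infinite variance see Mijnheer [13].

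Here approximation is replaced by two exact inequalities. Say that a process $x$ is *sandwiched by* a process $y$ if some probability space carries a copy of $x$, two copies $y^-,y^+$ of $y$, and an almost surely finite $\tau$ such that

$$y^-(t)\le x(t)\le y^+(t)\qquad\text{for all }t\ge\tau.\tag{1.3}$$

In Section 3 it is shown that $S(t)$ is sandwiched by $W(B(t))$ whenever $EX=0$ and

$$\int_1^\infty\frac{\lambda(x)}{\log(e/\lambda(x))}\,\frac{dx}{x}<\infty,\tag{1.4}$$

the integrand being zero where $\lambda=0$. Every distribution with finite variance satisfies (1.4). The test resembles Feller's condition [8] for the law of the iterated logarithm without variance, in which $\log\log x$ essentially takes the place of $\log(e/\lambda(x))$.

A sandwich transfers all monotone tail events from one process to the other. It also forces

$$D_n(x,y)=\sup\big|P\{x(k)\in I_k\text{ for all }k\ge n\}-P\{y(k)\in I_k\text{ for all }k\ge n\}\big|\tag{1.5}$$

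to tend to zero. Here $k$ runs over integers and the supremum is over all sequences of intervals. Section 4 shows that (1.4) is necessary for this, whatever Gaussian sequence is used for comparison. It is necessary even for agreement of the upper classes in both directions. Section 5 determines when, for unit variance, $B(t)$ can be replaced by $t$. Section 6 records the analogue for the empirical and inverse empirical processes, which follows easily from known approximations. Section 2 collects the tools.

Splitting the summands into three ranges of size goes back to Feller [7]. Absorbing a nonrandom drift by the Cameron–Martin formula is familiar in boundary problems (see e.g. [1]). The second moment formula for random drifts comes from minimax testing [10], and the word "sandwich" from random graphs [11]. The new step concerns the summands of middle size, which are not approximated at all. Their partial sums are covered by a random curve with very small mean, and this curve is absorbed into the Wiener process formed from the small summands.

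## 2. Preliminary results

Paths are sequences or right continuous functions with left limits. Two couplings that share a process can be realized together by making them conditionally independent given that process, and this is done without comment. Constants $C$ may depend on the distribution of $X$ but not on the running index. A measurable set $A$ of paths is *increasing* if $x\in A$ and $x\le y$ imply $y\in A$.

**PROPOSITION 2.1.** *Suppose (1.3) holds. If $A$ is increasing and depends only on the path from time $n$ on, then*
$$P\{1_A(x)\ne1_A(y^+)\}\le3P(\tau>n).$$
*Hence $D_n(x,y)\to0$, and every increasing tail event has the same probability for $x$ and $y$.*

PROOF. Let $p=P(\tau>n)$. Then $P(x\in A,\,y^+\notin A)\le p$. Also $P(x\in A)\ge P(y^-\in A)-p=P(y^+\in A)-p$, so $P(x\notin A,\,y^+\in A)\le2p$. Each event in (1.5) is a difference of two increasing events, whence $D_n\le6p$. For a tail event let $n\to\infty$. ∎

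In the next two lemmas $G(t)=W(B(t))$, $t\ge t_0$, where $B$ is any nonnegative, locally absolutely continuous function with $B'>0$ a.e. and $B(t)\to\infty$. The Cameron–Martin norm of an absolutely continuous $h$ with $h(t_0)=0$ is given by $\|h\|^2=\int h'(t)^2/B'(t)\,dt$.

**LEMMA 2.2.** *If the law of a continuous process $Z$ is absolutely continuous with respect to that of $G$, the two can be coupled so that almost surely $Z(t)=G(t)$ for all large $t$.*

PROOF. The tail $\sigma$-field of $G$ is trivial, by time inversion and Blumenthal's law. The two laws therefore agree on it. Goldstein's theorem [9] states that two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so as to coincide eventually. Apply it to the successive pieces of unit length of the two paths. ∎

**LEMMA 2.3.** *Let $t_0\le n_0<n_1<\cdots\to\infty$. Let $h_1,h_2,\dots$ be independent random functions, independent of $G$, such that $h_j$ vanishes before $n_{j-1}$, is constant after $n_{j+1}$, and satisfies $\|h_j\|\le R_j$ for a constant $R_j$. If*

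$$\sum_j\Big[\|Eh_j\|^2+e^{2R_j^2}\big(E\|h_j\|^2\big)^2\Big]<\infty,\tag{2.4}$$

*then the law of $G+\sum h_j$ is absolutely continuous with respect to that of $G$.*

PROOF. Write $G=(G_0+G_1)/\sqrt2$ with $G_0,G_1$ independent copies of $G$. Let $h$ be a finite sum of the $h_j$ with $j$ even, and let stars denote independent copies. By the Cameron–Martin formula, the density of $G_0+\sqrt2h$ with respect to $G_0$ has second moment
$$E\exp(2\langle h,h^*\rangle)=\prod_jE\exp(2\langle h_j,h_j^*\rangle).$$
The factorization holds because derivatives with different even indices have essentially disjoint supports.

Since $e^u\le1+u+\frac12u^2e^{|u|}$, the $j$th factor exceeds $1$ by at most twice the $j$th term of (2.4). The products are thus bounded by some $K$, and
$$P\Big\{G_0+\sqrt2\sum_{j\text{ even}}h_j\in A\Big\}\le\big(KP\{G_0\in A\}\big)^{1/2}$$
for every $A$ depending on a bounded time interval. The monotone class theorem extends this to all measurable $A$. Treat the odd indices with $G_1$, add the two independent processes, and divide by $\sqrt2$. ∎

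Return now to (1.1) and (1.2). Since $H(x)=\int_0^x2uP(|X|>u)\,du$,

$$\log\frac{H(y)}{H(x)}=2\int_x^y\lambda(u)\,\frac{du}u.\tag{2.5}$$

If $\lambda\to0$, then $H$ is slowly varying and $x^2/H(x)$ is eventually strictly increasing. Its inverse is $a(t)=B(t)^{1/2}$, and differentiation gives

$$B'(t)=\frac{H(a(t))}{1-\lambda(a(t))}\qquad\text{for almost all large }t.\tag{2.6}$$

Put $\varphi(u)=u/\log(e/u)$ on $[0,1]$. This function is increasing and convex, with $\varphi(0)=0$. If $u'\le Ku$ and $K\ge1$, then $\varphi(u')\le K(1+\log K)\varphi(u)$.

**LEMMA 2.7.** *Condition (1.4) is equivalent to $\sum_j\varphi(\lambda(2^j))<\infty$, and it implies $\lambda(x)\to0$ and $E|X|<\infty$. If it holds for $X$, it holds for $X-EX$. If it holds for $X_1-X_2$, it holds for $X$.*

PROOF. For $x\le y\le2x$ one has $\lambda(y)\le4\lambda(x)$. This gives the equivalence and $\lambda\to0$. The mean is finite because $P(|X|>x)\le H(x)/x^2$ and $H$ is slowly varying.

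In either of the last two assertions, call the first variable $X^\circ$ and the second $X^*$. For large $x$ we have $P(|X^*|>x)\le2P(|X^\circ|>x/2)$ and $H^\circ(x)\le CH^*(x)$. Thus $\lambda^*(x)\le C\lambda^\circ(x/2)$. ∎

## 3. The partial sum process

**THEOREM 1.** *Let $X$ be nondegenerate, satisfy (1.4) and have mean zero, and let $B$ be given by (1.2). Then $S$ and two standard Wiener processes $W^-,W^+$ can be defined on one probability space so that, almost surely,*
$$W^-(B(t))\le S(t)\le W^+(B(t))\qquad\text{for all sufficiently large real }t.$$
*In particular this holds whenever $EX=0$ and $0<EX^2<\infty$.*

PROOF. Since $-X$ has the same $H$, $\lambda$ and $B$, it suffices to construct $W^+$. We construct $S$, a copy $G$ of $W(B(\cdot))$, and functions $h_j$ as in Lemma 2.3, such that $G+\sum h_j-S\to\infty$.

*Step 1. The blocks.* Fix $\varepsilon=10^{-3}$ and set
$$\ell_j=\max\Big\{2^{-\varepsilon j},\ \sup_{i\ge0}2^{-\varepsilon|i-j|}\lambda(2^i)\Big\},\qquad L_j=\log(e/\ell_j).$$
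Since $\varphi(\theta u)\le\theta\varphi(u)$ for $0\le\theta\le1$, Lemma 2.7 gives

$$\sum_j\varphi(\ell_j)<\infty,\qquad\text{and hence}\quad\sum_j\ell_j^{1+\gamma}<\infty\quad\text{for every }\gamma>0.\tag{3.1}$$

Moreover $L_j\to\infty$ and $|L_{j+1}-L_j|\le\varepsilon$. Define
$$n_j=\Big\lceil\frac{4^j}{L_jH(2^j)}\Big\rceil,\quad N_j=n_{j+1}-n_j,\quad s_j^2=N_jH(2^j),\quad\rho_j=\ell_j^{10}2^j,\quad v_j=\ell_j^{0.99}.$$
Then $n_{j+1}/n_j\to4$, $s_j^2\sim3\cdot4^j/L_j$ and $\rho_j\ge2^{0.99j}$. Call $[n_j,n_{j+1}]$ block $j$. Only $j\ge j_0$ is considered, with $j_0$ large, and the subscript is dropped while $j$ is fixed.

By the definition of $\ell$,

$$\lambda(x)\le8\ell\max(x/2^j,\,2^j/x)^\varepsilon,\qquad x\ge1.\tag{3.2}$$

With (2.5) this yields

$$\lambda(x)\le8v,\qquad H(x)=H(2^j)(1+O(v)),\qquad\rho\le x\le2^j.\tag{3.3}$$

Put $r=2^jL^{-1/2}$. At $x=r/2$ and $x=3r$, the function $x^2/H(x)$ is asymptotic to $n_j/4$ and $9n_j$ respectively. So $a(t)\in[r/2,3r]\subset[\rho,2^j]$ on the block, and (2.6) gives

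$$B'(t)=H(2^j)(1+O(v))\qquad\text{a.e. on block }j.\tag{3.4}$$

For large $y$ and $x\ge y$, (2.5) gives $H(x)\le H(y)(x/y)^\varepsilon$. Consequently

$$p:=P(|X|>\rho)\le H(\rho)/\rho^2\le2^{-j}\le\ell^{1000}.\tag{3.5}$$

Integrating $P(|X|>x)=\lambda(x)H(x)/x^2$, and using (3.2) for the second bound, gives

$$E(|X|;|X|>\rho)\le CH(\rho)/\rho,\qquad E(|X|;|X|>2^j)\le C\ell H(2^j)/2^j.\tag{3.6}$$

*Step 2. The small summands.* Let $\xi$ have the conditional distribution of $X$ given $|X|\le\rho$, and put $\sigma^2=\operatorname{Var}\xi$. We have $E\xi^2=H(\rho)(1-\lambda(\rho))/(1-p)$. Since $EX=0$, also $|E\xi|\le CH(\rho)/\rho$. Thus, by (3.3) and (3.5),

$$\sigma^2=H(2^j)(1+O(v)).\tag{3.7}$$

The following construction is made independently for each block. Skorokhod's embedding [17] provides a Wiener process $w$ and times $0=T_0\le T_1\le\cdots$ such that the pairs $(T_i-T_{i-1},\,w(T_i)-w(T_{i-1}))$ are independent and identically distributed, $w(T_1)$ is distributed as $\xi-E\xi$, and
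$$ET_1=\sigma^2,\qquad ET_1^2\le CE(\xi-E\xi)^4\le C\rho^2\sigma^2.$$
Put $\xi_i=E\xi+w(T_i)-w(T_{i-1})$. Independently of all this, take independent copies $\eta_1,\dots,\eta_N$ of $X1\{|X|>\rho\}$. Let $X_{n_j+i}$ equal $\eta_i$ if $\eta_i\ne0$, and $\xi_i$ otherwise. These are independent copies of $X$.

On the block define
$$G(t)-G(n_j)=\int_0^{t-n_j}\sigma^{-1}B'(n_j+u)^{1/2}\,dw(\sigma^2u).$$
Choose the first $n_{j_0}$ summands, and $G$ on $[n_{j_0-1},n_{j_0}]$, with the correct laws and independently of everything else. Then $G$ is a copy of $W(B(\cdot))$ on $[n_{j_0-1},\infty)$, and it is independent of the $\eta_i$ of all blocks.

Set
$$y_i=\eta_i1\{|\eta_i|\le2^j\},\qquad\zeta_i=\xi_i1\{\eta_i\ne0\},\qquad Y(t)=\sum_{i\le t-n_j}(y_i-Ey_i).$$
We claim that, outside an event of probability at most $C\varphi(\ell)$,

$$\big|[S(t)-S(n_j)]-[G(t)-G(n_j)]-Y(t)\big|\le2\ell^{2/3}s\qquad\text{on block }j.\tag{3.8}$$

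Some $|\eta_i|$ exceeds $2^j$ with probability at most $NH(2^j)\lambda(2^j)4^{-j}\le C\ell/L=C\varphi(\ell)$. If none does, then
$$X_{n_j+i}=(\xi_i-E\xi)+(y_i-Ey_i)-(\zeta_i-E\zeta_i)+E(X;|X|\le2^j).$$
Four errors remain.

(i) By (3.6), $N|E(X;|X|\le2^j)|\le C\ell s^2/2^j\le C\ell s$.

(ii) We have $NE\zeta_1^2\le Cps^2$. By Kolmogorov's inequality and (3.5), the centered partial sums of the $\zeta_i$ stay within $\ell s$ of zero, except with probability $C\ell^2$.

(iii) Since $\rho\le C\ell^9s$, Kolmogorov's inequality gives $\max_{i\le N}|T_i-i\sigma^2|\le\ell^8s^2$, except with probability $C\ell^2$. Also $\sigma^2\le\ell^8s^2$ and $N\sigma^2\sim s^2$. By the fourth moment maximal inequality, the probability that $w$ oscillates by more than $\ell s$ on some subinterval of $[0,2s^2]$ of length $2\ell^8s^2$ is at most $C\ell^4$. Hence $|w(T_{[u]})-w(\sigma^2u)|\le\ell s$ for $0\le u\le N$, except with probability $C\ell^2$.

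(iv) By (3.4) and (3.7), $G(t)-G(n_j)-w(\sigma^2(t-n_j))$ is a Gaussian martingale with variance at most $Cv^2s^2$. It stays within $\ell^{2/3}s$ of zero, except with probability $C(v/\ell^{2/3})^4\le C\ell^{5/4}$.

Together these prove (3.8).

*Step 3. Covering the summands of middle size.* Since $E(X^2;|X|\le x)=H(x)(1-\lambda(x))$, (3.3) gives $NEy_1^2\le Cvs^2$. By (3.2),
$$NEy_1^4\le N\Big(\rho^4p+\int_\rho^{2^j}4x\lambda(x)H(x)\,dx\Big)\le C\ell4^js^2\le C\ell Ls^4.$$
Let $M=s^{-1}\sup|Y(t)|$, the supremum being over the block. Doob's inequality gives

$$EM^2\le Cv,\qquad EM^4\le C(\ell L+v^2)\le C\ell L.\tag{3.9}$$

A constant majorant of $Y$ could have mean of order $v^{1/2}s$, which is too large for (2.4). We therefore follow $Y$ on a grid. Let $m=\lceil\ell^{-1/8}\rceil$ and $u_i=n_j+iN/m$ for $0\le i\le m$. Put $\omega_0=\omega_{m+1}=0$ and
$$\omega_i=\sup_{u_{i-1}\le t\le u_i}|Y(t)-Y(u_{i-1})|\quad(1\le i\le m),\qquad d=4\max_iE\omega_i+3\ell^{2/3}s.$$
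Since $m\le N$, Doob's inequality gives $E\omega_i^2\le Cvs^2/m$. Therefore

$$(d/s)^2\le C(v/m+\ell^{4/3})\le C\ell^{1.1}.\tag{3.10}$$

Let $g$ be the continuous function which vanishes up to $n_{j-1}$, is constant after $n_{j+1}$, and is linear between consecutive points of $n_{j-1},u_0,\dots,u_m$, with
$$g(u_i)=Y(u_i)+2(\omega_i+\omega_{i+1})-2E(\omega_i+\omega_{i+1})+d.$$
The value $g(u_i)$ exceeds the supremum of $Y$ on the adjacent grid intervals by at least $3\ell^{2/3}s$. Hence

$$g\ge Y+3\ell^{2/3}s\ \text{ on block }j,\qquad g\ge0\ \text{ on block }j-1.\tag{3.11}$$

Let $\chi$ be $0$ up to $n_{j-1}$, $1$ from $n_j$ on, and linear in between. Then $Eg=d\chi$. On blocks $j-1$ and $j$ the derivative $B'$ is comparable to $s^2/N$, and $|g|\le C(Ms+d)$. It follows that
$$\|\chi\|\le C/s,\qquad\|g\|\le Cm(M+d/s).$$

When $M$ is large, $g$ may be too steep, and we revert to a constant majorant. For a small constant $c>0$ define
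$$h=\begin{cases}g,&M\le1/m,\\(Ms+d)\chi,&1/m<M\le cL^{1/2},\\0,&M>cL^{1/2}.\end{cases}$$
In the first two cases $h$ has the properties (3.11). By (3.9), the third case has probability at most $Cc^{-4}\varphi(\ell)$.

In the first case $\|h\|\le C$, and in the second $\|h\|\le C(cL^{1/2}+1)$. Fix $c$ so that $\|h\|^2\le R^2:=L/8$ for all large $j$. In every case $\|h\|\le Cm(M+d/s)$. Using (3.9), (3.10) and $d/s\le C/m$, we obtain
$$E\|h\|^2\le Cm^2v,\qquad\|Eh-Eg\|\le CmE(M;M>1/m)\le Cm^2v.$$
Consequently

$$\|Eh\|^2+e^{2R^2}(E\|h\|^2)^2\le C\big(\ell^{1.1}+\ell^{-1/4}m^4v^2\big)\le C(\ell^{1.1}+\ell^{1.23}).\tag{3.12}$$

*Step 4. Conclusion.* The function $h=h_j$ depends only on the $\eta_i$ of block $j$. By (3.1), (3.12) and Lemma 2.3, the law of $Z=G+\sum_{j\ge j_0}h_j$ is absolutely continuous with respect to that of $G$.

By (3.1) and the Borel–Cantelli lemma, there is almost surely a $J$ such that, for all $j\ge J$, (3.8) holds and $h_j$ satisfies (3.11). Adding these inequalities shows that on block $k\ge J$
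$$Z(t)-S(t)\ge K+\sum_{j=J}^k\ell_j^{2/3}s_j,$$
where the finite random variable $K$ does not depend on $k$. Since $\ell_j\ge2^{-\varepsilon j}$, the terms of the sum tend to infinity. Thus $Z-S\to\infty$. By Lemma 2.2, $Z$ coincides eventually with a copy $W^+(B(\cdot))$ of $G$. ∎

REMARK 1. Under the hypotheses of Theorem 1, Proposition 2.1 transfers monotone limit theorems directly from $W$ to $S$. For example, $dB/B\sim dt/t$ by (2.6). So for positive nondecreasing $\psi$, Kolmogorov's test shows that $S(t)>B(t)^{1/2}\psi(t)$ for arbitrarily large $t$ with probability $0$ or $1$, according as $\int^\infty t^{-1}\psi(t)e^{-\psi(t)^2/2}dt$ converges or diverges. The Darling–Erdős limit law likewise passes to the maximum of $|S_k|/B(k)^{1/2}$, since a bounded initial stretch of time does not affect it. For finite variance, versions of these two consequences are in [5], [6] and [7].

REMARK 2. The endpoint estimate needed for O'Reilly's partial sum theorem under finite variance also follows. Let $EX=0$ and $EX^2=1$, so that $B(t)\le t$. Let $q$ be positive and nondecreasing on $(0,\theta]$. For large fixed $k$,
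$$\begin{aligned}P\{|S(nt)|>\varepsilon n^{1/2}q(t)\text{ for some }0<t\le\theta\}\le{}&P\Big\{\max_{i\le k}|S_i|>\varepsilon n^{1/2}q(1/n)\Big\}+P(\tau>k)\\&+2P\{W(u)>\varepsilon q(u)\text{ for some }0<u\le\theta\}.\end{aligned}$$
If every $\varepsilon q$ is an upper class function at zero, the right side vanishes as $n\to\infty$, $k\to\infty$ and $\theta\to0$ in turn.

## 4. Upper classes

A real sequence $(b_k)$ is in the *upper class* of a random sequence $(x_k)$ if almost surely $x_k\le b_k$ for all large $k$. No monotonicity is required. In the next theorem a Gaussian sequence may have any means and covariances.

**THEOREM 2.** *For nondegenerate $X$ the following are equivalent.*

(a) *Condition (1.4) holds.*

(b) *$(S_k)$ is sandwiched by some Gaussian sequence.*

(c) *$D_n(S,G)\to0$ for some Gaussian sequence $G$.*

(d) *For some Gaussian sequence $G$, the upper classes of $S$ and $G$ coincide, and so do those of $-S$ and $-G$.*

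PROOF. By Lemma 2.7 and Theorem 1 applied to $X-EX$, (a) implies (b). Proposition 2.1 shows that (b) implies (c). The probability that $x_k\le b_k$ eventually is $\lim_nP\{x_k\le b_k\text{ for all }k\ge n\}$, so (c) implies (d).

Assume (d). For real $c_k$ and $b_k\in[0,\infty]$,

$$|S_k-c_k|\le b_k\text{ eventually a.s.}\iff|G_k-c_k|\le b_k\text{ eventually a.s.}\tag{4.1}$$

Infinite $b_k$ are allowed because they can be replaced by finite values that both sequences exceed with summable probabilities.

Let $G_n$ have mean $m_n$ and standard deviation $\sigma_n$. Let $\tilde S_n=\sum_{k\le n}\tilde X_k$ be the difference of two independent copies of $S_n$, and let $\tilde H,\tilde\lambda$ refer to its summand $\tilde X$. Put $Q(x)=\tilde H(x)/x^2$ and $Q(0)=P(\tilde X\ne0)$. Then $Q$ is positive and nonincreasing.

Let $c_n$ be a median of $S_n$. Symmetrization, truncation and Chebyshev's inequality give
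$$P(|S_n-c_n|>x)\le2P(|\tilde S_n|>x)\le2nQ(x).$$
Suppose $nQ(\sigma_n)$ were summable along a subsequence. Along it we would eventually have $\sigma_n>0$ and, almost surely, $|S_n-c_n|\le\sigma_n$. But $P(|G_n-c_n|\le\sigma_n)<0.7$ when $\sigma_n>0$, contrary to (4.1). So for some $K>0$,

$$nQ(\sigma_n)>1/K\qquad\text{for all }n\ge1.\tag{4.2}$$

Next let $0<x_1<x_2<\cdots\to\infty$, and let $u_j\ge1$ satisfy $\sum\exp(-u_j^2/2)<\infty$. We claim that

$$\sum_j\frac{x_j^2\,P(x_j<|\tilde X|\le x_{j+1})}{u_j^2\,\tilde H(x_j)}<\infty.\tag{4.3}$$

Let $n_j$ be the integer part of $x_j^2/(4Ku_j^2\tilde H(x_j))$. Then $n_jQ(x_j/(2u_j))\le1/K$. By (4.2), $\sigma_{n_j}<x_j/(2u_j)$ whenever $n_j\ge1$. Put $b_n=\frac12\min\{x_j:n_j=n\}$, with $\min\emptyset=\infty$. Then $\sum_nP(|G_n-m_n|>b_n)<\infty$.

By (4.1), applied to both copies of $S$, almost surely $|\tilde S_n|\le2b_n$ eventually. Since $x_j\to\infty$, it follows that almost surely $|\tilde S_{n_j}|\le x_j$ for all large $j$. Choose $J$ so that
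$$P\{|\tilde S_{n_j}|>x_j\text{ for some }j\ge J\}\le\tfrac14,$$
and put $z_k=\min\{x_j:j\ge J,\ n_j\ge k\}$.

Now use Lévy's reflection argument. Suppose $k$ is the first index with $|\tilde X_k|>z_k$, and let $j$ attain $z_k$. Reversing the signs of all other summands preserves both the joint law and this first index. The two resulting values of $\tilde S_{n_j}$ have average $\tilde X_k$, so one of them exceeds $x_j$ in absolute value. Therefore $P\{|\tilde X_k|>z_k\text{ for some }k\}\le\frac12$, and by independence $\sum_kP(|\tilde X|>z_k)<\infty$.

If $j\ge J$ and $|\tilde X|>x_j$, then $|\tilde X|>z_k$ for all $k\le n_j$. Hence $\sum_j(n_j+1)P(x_j<|\tilde X|\le x_{j+1})<\infty$, which proves (4.3).

We apply (4.3) twice. If $\tilde\lambda$ did not tend to zero, we could choose $x_j$ with $\tilde\lambda(x_j)\ge c>0$ and $P(|\tilde X|>x_{j+1})\le\frac12P(|\tilde X|>x_j)$. The choice $u_j^2=4\log(j+1)$ would then violate (4.3). So $\tilde\lambda\to0$, and
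$$\mu_j:=4^jP(2^j<|\tilde X|\le2^{j+1})/\tilde H(2^j)\to0.$$

Suppose $\sum\varphi(\mu_j)=\infty$. Choose disjoint finite sets of indices such that on the $i$th set $0<\mu_j^2\le2^{-i}\varphi(\mu_j)$ and the sum of the $\varphi(\mu_j)$ lies in $[1,2]$. On their union, $\sum\mu_j^2<\infty$ and $\sum\varphi(\mu_j)=\infty$. The points $2^j$ with $j$ in this union, together with $u_j^2=4\log(e/\mu_j)$, again violate (4.3). Hence $\sum\varphi(\mu_j)<\infty$.

Finally, $\tilde H(2x)\le2\tilde H(x)$ for large $x$, so $\tilde\lambda(2^j)\le\sum_{i\ge j}2^{j-i}\mu_i$ for large $j$. Jensen's inequality gives $\sum_j\varphi(\tilde\lambda(2^j)/2)<\infty$, and Lemma 2.7 yields (a). ∎

REMARK 3. Condition (1.4) lies strictly between finite variance and attraction to the normal law. If $P(|X|>x)\sim1/(x^2\log x)$, the variance is infinite, but $\lambda(x)\sim(2\log x\log\log x)^{-1}$ and (1.4) holds. If $P(|X|>x)\sim x^{-2}$, then $\lambda(x)\sim(2\log x)^{-1}\to0$ and (1.4) fails.

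## 5. The linear clock

When the comparison process is required to be $W$ itself, properties (b) and (c) of Theorem 2 are no longer equivalent.

**THEOREM 3.** *Let $EX=0$, $EX^2=1$ and $\delta(x)=E(X^2;|X|>x)$.*

(a) *$S(t)$ is sandwiched by $W(t)$ if and only if $\int_1^\infty x^{-1}\delta(x)^2\,dx<\infty$.*

(b) *$D_n(S,W)\to0$ if and only if $\delta(x)\log\log x\to0$.*

The condition in (b) is the one Einmahl [6] found for the classical Darling–Erdős theorem, which concerns square root boundaries only.

PROOF. Here $B(t)\le t$, $B(t)\sim t$ and $\delta=1-H+\lambda H$. Using (2.6), for large $t$,

$$\tfrac34\delta(2x)\le1-H(x)\le\delta(x),\qquad|B'(t)^{1/2}-1|\le C\delta(t^{1/2}/2).\tag{5.1}$$

For a large $t_0=2^{j_0}$, realize a copy of $W(B(t))$ as
$$G(t)=(B(t_0)/t_0)^{1/2}W(t_0)+\int_{t_0}^tB'(u)^{1/2}\,dW(u).$$

*Sufficiency in* (a). Put
$$M_j=1+\sup_{2^j\le t\le2^{j+1}}\Big|\int_{2^j}^t(B'(u)^{1/2}-1)\,dW(u)\Big|.$$
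By (5.1) and Doob's inequality, $\sum2^{-j}EM_j^2<\infty$. Let $\chi_j$ rise linearly from $0$ to $1$ on $[2^{j-1},2^j]$ and be constant on either side. Then $Z=W+\sum_{j\ge j_0}M_j\chi_j$ satisfies $Z-G\to\infty$.

The increments of $W$ after time $2^j$ determine $M_j$ and all increments of $Z$ after that time. Given them, the increments of $Z$ on $[2^{j-1},2^j]$ are those of a Wiener process with a known linear drift. Their relative entropy with respect to Wiener measure is $2^{-j}M_j^2$.

Apply the chain rule from right to left, together with convexity. The relative entropy of $Z$ on $[0,2^J]$ is then at most $\sum2^{-j}EM_j^2$, for every $J$. The densities are thus uniformly integrable, so the law of $Z$ is absolutely continuous with respect to Wiener measure. Lemma 2.2 and Theorem 1 give the upper half of the sandwich. The lower half follows on replacing $X$ by $-X$.

*Necessity in* (a). Together with Theorem 1, a sandwich gives copies $G^-$ of $G$ and $W^+$ of $W$ with $G^-\le W^+$ eventually. Put $c_j=1-2^{-j}B(4^j)^{1/2}\ge0$ and $f(x)=\min(x,0)$. The sums
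$$\sum_{j=j_0}^Jc_j\big[f(2^{-j}G^-(4^j))-f(2^{-j}W^+(4^j))\big]$$
are almost surely bounded above. Their means are $(2\pi)^{-1/2}\sum_{j=j_0}^Jc_j^2$.

For jointly normal $U,V$ one has $|\operatorname{Cov}(f(U),f(V))|\le|\operatorname{Cov}(U,V)|$, since $f$ has Lipschitz constant $1$. Within each of the two normalized sequences the covariances are at most $2^{-|i-j|}$. The variances of the sums are therefore at most $C\sum_{j=j_0}^Jc_j^2$. If $\sum c_j^2$ diverged, the sums would tend to infinity in probability. Hence it converges. Since $1-H(2^j)\le1-4^{-j}B(4^j)\le2c_j$, (5.1) gives the asserted condition.

For (b), Theorem 1 gives $D_n(S,G)\to0$, so it remains to compare $G$ and $W$. Write $l(t)=(\log\log t)^{1/2}$, and let $\Phi$ be the standard normal distribution function.

*Sufficiency in* (b). By (5.1), the Gaussian martingale $G-W$ has variance $o(t/l(t)^4)$. The maximal inequality and the Borel–Cantelli lemma along $t=2^j$ give $G-W=o(t^{1/2}/l(t))$ almost surely. Fix $0<\varepsilon<1$. The event
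$$\Omega_n=\{|G(t)-W(t)|\le\varepsilon t^{1/2}/l(t)\ \text{ and }\ |W(t)|\le2t^{1/2}l(t)\ \text{ for all }t\ge n\}$$
has probability tending to $1$.

Let $A$ be defined by finitely many constraints $x(k)\le k^{1/2}b_k$ with $k\ge n$ and $n$ large. On $\Omega_n$ both processes satisfy every constraint with $b_k>3l(k)$. For $|u|\le\varepsilon$ put $z_k=b_k+u/l(k)$ and
$$F(u)=P\{k^{-1/2}W(k)\le z_k\text{ for all remaining }k\}.$$
Then $P\{1_A(G)\ne1_A(W)\}\le P(\Omega_n^c)+F(\varepsilon)-F(-\varepsilon)$. Also
$$F'(u)=\sum_kl(k)^{-1}\Phi'(z_k)p_k,$$
where $p_k$ is the conditional probability of the other constraints given $k^{-1/2}W(k)=z_k$.

We bound this sum by an argument of Nazarov [14]. The constraints define a polyhedron in a standard Gaussian space. The outward normal rays from the interior of its $k$th face fill a set of measure $(1-\Phi(z_k))p_k$, and these sets are disjoint. Since $\Phi'(z)\le(1+z^+)(1-\Phi(z))$ and $1+z_k^+\le5l(k)$, it follows that $F'\le5$.

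Lower constraints are handled by symmetry, and infinitely many constraints by a monotone limit. Thus $D_n(G,W)\le2P(\Omega_n^c)+20\varepsilon$.

*Necessity in* (b). If the condition fails, (5.1) gives $c>0$ and arbitrarily large $t$ with $1-H(t^{1/2})\ge c/\log\log t$. For such $t$ put
$$J=[(\tfrac12\log t)^{1/2}],\qquad k_i=[t^{1/2}]\,[e^J]^i\le t\quad(1\le i\le J).$$
Fix $0<\kappa<1$ and define $z$ by $J(1-\Phi(z))=\kappa$, so that $z^2\sim\log\log t$. Let $A$ be the event that $x(k_i)>zk_i^{1/2}$ for some $i$.

We have $B(k_i)/k_i\le H(t^{1/2})$, and $e^{x^2/2}(1-\Phi(x))$ is decreasing. Hence $P(G\in A)\le\kappa e^{-c/2}+o(1)$. On the other hand, any two of the variables $k_i^{-1/2}W(k_i)$ have correlation $O(e^{-J/2})$. Their joint law is therefore within $o(J^{-2})$ of the product law in total variation. Bonferroni's inequality gives $P(W\in A)\ge\kappa-\kappa^2/2-o(1)$. For small $\kappa$ these bounds contradict $D_n(G,W)\to0$. ∎

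## 6. Empirical and inverse empirical processes

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables, and $F_n^{-1}$ its left continuous inverse. Put $U_n(t)=n^{1/2}(F_n(t)-t)$ and $V_n(t)=n^{1/2}(F_n^{-1}(t)-t)$. For these processes the known approximations are close enough that a nonrandom shift suffices.

**THEOREM 4.** *Let $Z_n$ be either $U_n$ or $V_n$, and let $1\le k_n\le n/2$. There are couplings with Brownian bridges $W_n^-,W_n^+$ such that*
$$P\{W_n^-\le Z_n\le W_n^+\text{ on }[k_n/n,\,1-k_n/n]\}\to1$$
*if and only if $k_n\to\infty$.*

PROOF. By the weighted approximation of Csörgő, Csörgő, Horváth and Mason [3], there are couplings with Brownian bridges $W_n$ for which
$$\sup_{1/n\le t\le1-1/n}n^{1/8}\,|Z_n(t)-W_n(t)|\big/\min(t,1-t)^{3/8}=O_P(1).$$
Suppose $k_n\to\infty$. Let $h_n(t)=k_n^{1/16}n^{-1/8}\min(t,1-t)^{3/8}$ on the stated interval, continued linearly to zero at $0$ and $1$. With probability tending to $1$, $|Z_n-W_n|\le h_n$ on that interval. Moreover $\int_0^1h_n'(t)^2dt\le Ck_n^{-1/8}\to0$. By the Cameron–Martin formula, the laws of $W_n\pm h_n$ approach the bridge law in total variation. Maximal coupling gives bridges $W_n^\pm$ equal to $W_n\pm h_n$ with probability tending to $1$.

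Conversely, $Z_n(k_n/n)\ge-k_nn^{-1/2}$ always. If $k_n$ is bounded along a subsequence, a bridge lies below this value at $k_n/n$ with probability bounded away from zero along that subsequence. The upper inequality then fails with at least that probability. ∎
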